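\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[sort,numbers]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\renewcommand{\gg}{\mathbf{g}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}

\title{Local SGD Can Be Analyzed Two Workers at a Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local SGD, $K$ workers take stochastic gradient steps on their own and occasionally average their iterates. Stich (2018) proved that on smooth strongly convex problems the method attains a speedup linear in $K$. His proof and its later refinements rest on a descent lemma for a virtual sequence of averaged iterates.

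We derive his theorem from a single inequality for the inner product of the errors of two workers. The factor $1/K$ appears as the fraction of pairs in which the two workers coincide. The proof takes about a page, invokes no earlier result, and uses smoothness and strong convexity only through their definitions. It also halves two of the three terms in the bound and removes the requirement that the stepsize be smaller than $1/(4L)$.
\end{abstract}

\section{Introduction}
To minimize a function $f\colon\R^d\to\R$, stochastic gradient descent (SGD) repeats the update
\[
 \xx_{t+1}=\xx_t-\eta_t\gg_t\,,
\]
where $\eta_t>0$ is a stepsize and $\gg_t$ is an unbiased estimate of $\nabla f(\xx_t)$. With $K$ workers one can average $K$ independent estimates and so divide the variance by $K$, at the price of one communication round per step. \emph{Local SGD} saves most of these rounds: every worker updates its own copy of the iterate, and up to $H$ steps may pass before the copies are averaged.

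The gradients are now evaluated at $K$ different points, so it is not obvious that the gain of a factor $K$ survives. Stich~\cite{stich} proved that it does. His argument is a perturbation of the analysis of mini-batch SGD, and most of the work goes into controlling the perturbation. We show that most of this work can be avoided by looking at the workers in pairs.

\subsection{Contributions}
As in~\cite{stich}, let $f=\frac1n\sum_{i=1}^n f_i$, with differentiable components $f_i$, be $L$-smooth and $\mu$-strongly convex for some $\mu>0$. This means
\begin{align}
 \frac{\mu}{2}\norm{\vv-\uu}^2\le f(\vv)-f(\uu)-\lin{\nabla f(\uu),\vv-\uu}\le\frac L2\norm{\vv-\uu}^2\qquad\forall\,\uu,\vv\in\R^d\,. \label{eq:ass}
\end{align}
We write $\xx^\star$ for the minimizer, $f^\star=f(\xx^\star)$ and $\kappa=L/\mu$.

We give a new proof of the main result of Stich~\cite[Theorem~2.2]{stich}, for the same algorithm, stepsizes and output, and with no loss in any constant. It consists of one lemma about two workers and a telescoping sum. Three steps of the usual analysis are no longer needed:
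\begin{itemize}
 \item Young's inequality with a tuned parameter, which separates the gradients from the drift of the workers;
 \item the estimate $\norm{\nabla f(\xx)}^2\le 2L(f(\xx)-f^\star)$, which turns squared gradients into function values;
 \item the absorption of the resulting terms under a condition $\eta_t=O(1/L)$.
\end{itemize}
The last condition accordingly drops out of the theorem itself.

\subsection{Related Work}
The proof in~\cite{stich} follows the perturbed iterate approach of Mania et al.~\cite{mania}. It combines four lemmas: a descent inequality for the virtual average, a bound on the variance of the averaged gradient, a bound on the distance of the workers from their average, and a summation lemma quoted from~\cite{memory}. The descent inequality is the substantial one, and it uses all three steps listed above.

Stich and Karimireddy~\cite{ef}, Khaled et al.~\cite{khaled} and Woodworth et al.~\cite{woodworth} keep this plan and sharpen the bound on the drift. They dispense with the second moment bound on the gradients and improve the dependence on $H$; we do not recover those improvements. Qu et al.~\cite{qu} carry the plan over to heterogeneous data and partial participation.

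The simplest earlier arguments that we know are the descent lemma in~\cite{ef} and the expository proof of Wang et al.~\cite[Section~6.1]{guide}. The former still uses all three steps. The latter treats convex functions with a constant stepsize. It avoids the second step by applying smoothness at the \emph{next} averaged iterate, but it still splits the error terms by Young's inequality and absorbs them under the condition $\eta\le\frac1{4L}$.

Several of our ingredients are known. The three-point inequality~\eqref{eq:three} is standard; Karimireddy et al.~\cite[Lemma~5]{scaffold} use a variant under the name perturbed strong convexity, and its application at an updated point occurs in~\cite{guide}. Splitting the squared error of an average into diagonal and cross terms is classical for one-shot averaging~\cite{zhang}, where the workers are independent. Woodworth et al.~\cite{woodworth} measure drift by the distance between two workers. Our estimate of this distance by counting steps is that of~\cite{stich}, and the weighted telescoping is that of~\cite[Lemma~3.3]{memory}. What we have not seen before is the one-step inequality for the inner product of two workers (Lemma~\ref{lem:pair}), obtained by moving them one after the other.

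\subsection{Outline}
Section~\ref{sec:alg} describes the algorithm, explains the idea and states the theorem. Section~\ref{sec:proof} deduces the theorem from the lemma, which is proved in Appendix~\ref{sec:app}.

\section{Local SGD}
\label{sec:alg}
Fix a number of steps $T$ and a set $\mathcal I_T\subseteq[T]$ of synchronization times with $T\in\mathcal I_T$. Every worker $k\in[K]$ starts at $\xx_0^k=\xx_0$. In step $t=0,\dots,T-1$ it draws an index $i_t^k\in[n]$ uniformly and independently of all other draws, computes $\gg_t^k:=\nabla f_{i_t^k}(\xx_t^k)$, and sets
\begin{align}
 \yy_t^k:=\xx_t^k-\eta_t\gg_t^k\,,\qquad
 \xx_{t+1}^k:=\begin{cases}\yy_t^k&\text{if }t+1\notin\mathcal I_T\,,\\[2pt]
 \frac1K\sum_{j=1}^K\yy_t^j&\text{if }t+1\in\mathcal I_T\,.\end{cases} \label{eq:alg}
\end{align}
These random vectors take finitely many values, so all expectations below are finite.

\begin{definition}[gap]
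We write $\operatorname{gap}(\mathcal I_T)$ for the largest difference between consecutive elements of $\{0\}\cup\mathcal I_T$.
\end{definition}
The common start thus counts as a synchronization, as it does in the proof in~\cite{stich}.

\subsection{Variance reduction from pairs of workers}
We first explain why pairs help. For this discussion let $\xx^\star=\mathbf 0$.

\paragraph{Moving all workers at once.}
The natural measure of progress is the squared norm of the mean of the workers. Expanding this square after one step produces the term $\eta_t^2\norm{\frac1K\sum_k\nabla f(\xx_t^k)}^2$. Bounding it by a constant times $\eta_t^2$ would lose the factor $1/K$. It therefore has to be absorbed by the other terms, and this is where the condition $\eta_t=O(1/L)$ comes from.

\paragraph{Moving one worker at a time.}
The same measure of progress is the mean of the $K^2$ inner products $\lin{\xx_t^j,\xx_t^k}$. In each of them we can move worker $j$ first and worker $k$ second:
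\begin{align}
 \lin{\yy_t^j,\yy_t^k}=\lin{\xx_t^j,\xx_t^k}-\eta_t\lin{\gg_t^j,\xx_t^k}-\eta_t\lin{\gg_t^k,\yy_t^j}\,. \label{eq:product}
\end{align}
No squared gradient has to be estimated. Each of the last two terms pairs a gradient with a point only a few local steps away from where it was computed, and~\eqref{eq:ass} bounds such a product directly. The noise in these terms has mean zero unless $j=k$, which is the case for a fraction $1/K$ of the pairs.

\subsection{Convergence Result and Discussion}
\begin{theorem}
\label{thm:main}
Let $f$ satisfy~\eqref{eq:ass}. Run~\eqref{eq:alg} with $\operatorname{gap}(\mathcal I_T)\le H$ and $\eta_t=\frac4{\mu(a+t)}$, where $a\ge H$. Suppose that
\[
 \E\norm{\gg_t^k-\nabla f(\xx_t^k)}^2\le\sigma^2\qquad\text{and}\qquad\E\norm{\gg_t^k}^2\le G^2
\]
for all $k\in[K]$ and $0\le t<T$. Put $w_t=(a+t)^2$, $S_T=\sum_{t=0}^{T-1}w_t\ge\frac13T^3$ and $\hat\xx_T=\frac1{KS_T}\sum_{k=1}^K\sum_{t=0}^{T-1}w_t\xx_t^k$. Then
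\begin{align}
 \E f(\hat\xx_T)-f^\star\le\frac{\mu a^3}{4S_T}\norm{\xx_0-\xx^\star}^2+\frac{2T(T+2a)}{\mu KS_T}\sigma^2+\frac{256\,T}{\mu^2S_T}G^2H^2L\,. \label{eq:main}
\end{align}
\end{theorem}

This contains~\cite[Theorem~2.2]{stich}. That theorem assumes $a>\max\{16\kappa,H\}$, and its bound is~\eqref{eq:main} with the first two terms doubled. Since we are free to take $a=H$, the rate has a simple form.

\begin{corollary}
\label{cor}
If $a=H\le T$ in Theorem~\ref{thm:main}, then
\[
 \E f(\hat\xx_T)-f^\star\le\frac{18\,\sigma^2}{\mu KT}+\frac{769\,\kappa H^2G^2}{\mu T^2}\,.
\]
\end{corollary}
To see this, insert $S_T\ge\frac13T^3$ in~\eqref{eq:main}. Strong convexity gives $\mu\norm{\xx_0-\xx^\star}\le\norm{\nabla f(\xx_0)}\le G$, so the first term is at most $\frac{3H^3G^2}{4\mu T^3}\le\frac{\kappa H^2G^2}{\mu T^2}$.

\begin{remark}[Mini-batches]
Apart from the two moment bounds, the proof uses only that, given the past, the vectors $\gg_t^1,\dots,\gg_t^K$ are independent and unbiased. It therefore covers mini-batches of $b$ independent samples per worker, with $\sigma^2/b$ in place of $\sigma^2$.
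\end{remark}

\begin{description}
\item[Speedup and communication.] For fixed $L$, $\mu$, $G$ and $\sigma>0$, Corollary~\ref{cor} gives the rate $O(1/(KT))$ whenever $H=O(\sqrt{T/K})$. Hence $O(\sqrt{KT})$ communication rounds suffice, as found in~\cite{stich}.
\item[Stepsizes.] The stepsizes can be chosen without knowing $L$. As in~\cite{stich}, however, $G$ and $\sigma$ are bounds along the trajectory, and long initial steps can make them large.
\end{description}

\section{Proof Outline}
\label{sec:proof}
Translating the variable and subtracting a constant from $f$, we assume from now on that $\xx^\star=\mathbf 0$ and $f^\star=0$. In particular $f\ge0$. Only the proof of the following lemma is deferred, to Appendix~\ref{sec:app}.

\paragraph{One step for two workers.}
The inner product of any two workers contracts as the squared error of SGD does, but the term of order $\eta_t^2$ is present only on the diagonal.

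\begin{lemma}
\label{lem:pair}
Under the assumptions of Theorem~\ref{thm:main}, for all $j,k\in[K]$ and $0\le t<T$,
\begin{align}
 \E\lin{\yy_t^j,\yy_t^k}\le(1-\mu\eta_t)\E\lin{\xx_t^j,\xx_t^k}-\eta_t\E f(\xx_t^k)+\eta_t^2\sigma^2\,\mathbf 1_{j=k}+16\eta_t^3G^2H^2L\,. \label{eq:pair}
\end{align}
\end{lemma}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Let
\[
 r_t:=\frac1{K^2}\sum_{j,k}\E\lin{\xx_t^j,\xx_t^k}=\E\Big\lVert\frac1K\sum_k\xx_t^k\Big\rVert^2\ge0\,,\qquad e_t:=\frac1K\sum_k\E f(\xx_t^k)\,.
\]
In both cases of~\eqref{eq:alg} we have $\sum_k\xx_{t+1}^k=\sum_k\yy_t^k$. So the mean of~\eqref{eq:pair} over all pairs $(j,k)$ reads
\[
 r_{t+1}\le(1-\mu\eta_t)r_t-\eta_te_t+\eta_t^2\frac{\sigma^2}K+16\eta_t^3G^2H^2L\,.
\]
Multiply by $w_t/\eta_t=\frac\mu4m^3$, where $m=a+t\ge1$. As $m^3(1-\mu\eta_t)=m^3-4m^2\le(m-1)^3$, we get
\[
 w_te_t\le\frac\mu4\Big((a+t-1)^3r_t-(a+t)^3r_{t+1}\Big)+\frac{4(a+t)}{\mu K}\sigma^2+\frac{256}{\mu^2}G^2H^2L\,.
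\]
Sum over $t=0,\dots,T-1$. The bracket telescopes to at most $a^3r_0=a^3\norm{\xx_0}^2$, and $\sum_t4(a+t)\le2T(T+2a)$. By convexity $S_T\E f(\hat\xx_T)\le\sum_tw_te_t$, and~\eqref{eq:main} follows. Finally, $a\ge1$ gives $S_T\ge\sum_{t=1}^Tt^2\ge\frac13T^3$.
\hfill$\Box$

\section{Conclusion}
The linear speedup of local SGD follows from one inequality about two workers. The quantity that telescopes is the same as in~\cite{stich}. The saving comes from estimating it one inner product at a time: the second-order term of a step then counts as just one more step of drift, and nothing is left to absorb.

This is also the place where the bound $G$ is used, and it would be interesting to know whether the sharper results of~\cite{ef,khaled,woodworth} have an equally short proof. We have not treated the asynchronous algorithm, which is the subject of a separate theorem in~\cite[Section~5]{stich}.

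\appendix
\section{Missing Proof for Two Workers}
\label{sec:app}

\begin{proof}[\bf Proof of Lemma~\ref{lem:pair}]
Take expectations in the identity~\eqref{eq:product}. The samples of step $t$ are independent of the past and of each other, so each stochastic gradient may be replaced by the true gradient. The one exception is the last term when $j=k$, where the replacement leaves the remainder
\[
 -\eta_t\E\lin{\gg_t^k-\nabla f(\xx_t^k),\,\xx_t^k-\eta_t\gg_t^k}=\eta_t^2\E\norm{\gg_t^k-\nabla f(\xx_t^k)}^2\le\eta_t^2\sigma^2\,.
\]
Hence
\begin{align}
 \E\lin{\yy_t^j,\yy_t^k}\le\E\lin{\xx_t^j,\xx_t^k}-\eta_t\E\Big[\lin{\nabla f(\xx_t^j),\xx_t^k}+\lin{\nabla f(\xx_t^k),\yy_t^j}\Big]+\eta_t^2\sigma^2\,\mathbf 1_{j=k}\,. \label{eq:exp}
\end{align}

Adding the upper bound in~\eqref{eq:ass} for $(\uu,\vv)$ to the lower bound for $(\uu,\mathbf 0)$ gives
\begin{align}
 \lin{\nabla f(\uu),\vv}\ge f(\vv)+\frac\mu2\norm{\uu}^2-\frac L2\norm{\uu-\vv}^2\,. \label{eq:three}
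\end{align}
Apply this to both terms of the bracket in~\eqref{eq:exp}. Since $f(\yy_t^j)\ge0$ and $\norm{\xx_t^j}^2+\norm{\xx_t^k}^2\ge2\lin{\xx_t^j,\xx_t^k}$, the bracket is at least
\begin{align}
 f(\xx_t^k)+\mu\lin{\xx_t^j,\xx_t^k}-\frac L2\Big(\norm{\xx_t^j-\xx_t^k}^2+\norm{\yy_t^j-\xx_t^k}^2\Big)\,. \label{eq:bracket}
\end{align}

Let $s$ be the last element of $\{0\}\cup\mathcal I_T$ with $s\le t$. Then $\xx_s^j=\xx_s^k$ and $t-s\le H-1$. So each of the two differences in~\eqref{eq:bracket} is a sum of at most $2H$ vectors $\pm\eta_h\gg_h^l$ with $s\le h\le t$ and $l\in\{j,k\}$. Here $\eta_h/\eta_t=1+\frac{t-h}{a+h}\le2$, because $a\ge H$. By Cauchy--Schwarz, each difference has expected squared norm at most $(2H)^2(2\eta_t)^2G^2=16\eta_t^2G^2H^2$. Inserting~\eqref{eq:bracket} and this bound into~\eqref{eq:exp} gives~\eqref{eq:pair}.
\end{proof}

\end{document}
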